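\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathscr B}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A SHARP LOGARITHMIC STABILITY MODULUS FOR THE SYMMETRIC PRIMAL-DUAL ALGORITHM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetric primal-dual algorithm (SPIDA) of He, Wang and Yu computes the dual variable twice per iteration, and the extra computation was proposed as a stabilization. We ask how far two runs of SPIDA can drift apart when the starting point and the subproblems are perturbed by a total amount $\delta$, and we answer the question for quadratic kernels. Let $a\in(0,1]$ be the norm of the coupling operator scaled by the step sizes, and let the starting point be within distance one of the solution set. Up to absolute constants, the worst-case deviation over all iterations is
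\[
\delta+\frac{a}{\sqrt{1+a\log(1/\delta)}}.
\]
The logarithmic term is attained by the limits of two exact runs on a polyhedral problem with three primal and six dual variables. The deviation of the Chambolle--Pock method, by contrast, is $O(\delta)$ for $a<1$. We also give a single problem on which the limit of SPIDA is not a H\"older function of the starting point. The upper bound comes from a tracking theorem: SPIDA stays forever within nine times the initial KKT residual of the exact proximal point method, whether or not a saddle point exists. The analysis also yields an $O(1/\sqrt k)$ last-iterate rate and shows that SPIDA detects infeasibility.
\end{abstract}

\section{Introduction}
Many models in imaging, learning and constrained optimization lead to the saddle point problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\max_{y\in\R^m}\ \{f(x)+\ip{Ax}{y}-g(y)\},
\end{equation}
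where $A$ is linear and $f,g$ are proper closed convex functions, into which any constraints are absorbed. The Arrow--Hurwicz method \cite{AHU} alternates proximal steps in $x$ and $y$, and it need not converge. Chambolle and Pock \cite{CP} obtained convergence by adding an extrapolation. Their method is commonly called PDHG. He, Wang and Yu \cite{HWY} add a second dual step instead. With Euclidean kernels and parameters $\mu,\gamma>0$, their symmetric primal-dual algorithm (SPIDA) reads
\begin{equation}\label{original}
\left\{\begin{aligned}
\tilde y^{k}&=\prox_{g/\gamma}(y^{k-1}+\gamma^{-1}Ax^{k-1}),\\
x^{k}&=\prox_{f/\mu}(x^{k-1}-\mu^{-1}A^\top\tilde y^{k}),\\
y^{k}&=\prox_{g/\gamma}(y^{k-1}+\gamma^{-1}Ax^{k}).
\end{aligned}\right.
\end{equation}
The same pattern occurs in the alternating extragradient method \cite{BR} and in the primal-dual fixed point algorithm (PDFP) \cite{CHZ}. For $a:=\|A\|/\sqrt{\mu\gamma}<1$, the paper \cite{HWY} proves convergence, an ergodic rate, and a linear rate under an error bound. An extension with three kernels is studied in \cite{YH}.

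The authors of \cite{HWY} view the second dual step as a \emph{dual stabilization}, and they examine the stability of the method experimentally. This suggests a basic question: if a run of SPIDA is perturbed slightly, does it stay near the unperturbed run and return nearly the same solution? For PDHG the answer is immediate. It is a proximal point method in a fixed metric \cite{HY}, so perturbations are never amplified in that metric. The convergence proof of SPIDA, however, only compares an iterate with a saddle point and does not compare two runs.

Such questions have been studied for other methods under the names of initialization stability and reproducibility \cite{Ahn,AK}. Attia and Koren \cite{AK} showed that Nesterov's method amplifies perturbations exponentially on non-quadratic functions, and a similar effect occurs for mirror descent \cite{VSSK}. For the extragradient method, the deviation bounds in \cite{BG,ZYKH} deteriorate with the number of iterations. We know of no such result for SPIDA or PDFP with a general $g$.

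In this paper we determine the worst-case deviation of SPIDA over an infinite horizon, up to absolute constants and jointly in $a$ and in the size $\delta$ of the perturbation. Two effects compete. The two dual steps see different curvatures of $g$, so a perturbation can grow like $e^{\Theta(ak)}$ in $k$ steps. On the other hand, we prove that all growth after step $k$ is bounded by a constant times the KKT residuals at step $k$, which are $O(1/\sqrt k)$. The effects balance at a deviation of order $\sqrt{a/\log(1/\delta)}$, and we construct polyhedral problems of fixed dimension that attain it. Thus SPIDA is stable uniformly over all problems and all times, but only with a logarithmic modulus.

Section~\ref{sec2} fixes notation. Section~\ref{sec3} states the main theorem and proves the tracking theorem, the last-iterate rate and the upper bound. Section~\ref{sec4} contains the lower bounds. Section~\ref{sec5} treats the linearized augmented Lagrangian method with inequality constraints, and Section~\ref{sec6} concludes.

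\section{Preliminaries}\label{sec2}
All norms are Euclidean. We write $z=(x,y)$, and $p_x,p_y$ denote the two blocks of $p\in\R^n\times\R^m$. The Bregman distance of a differentiable convex function $\phi$ is $\B_\phi(y,y')=\phi(y)-\phi(y')-\ip{\nabla\phi(y')}{y-y'}$. The proximal operator $\prox_g=(I+\partial g)^{-1}$ is firmly nonexpansive:
\begin{equation}\label{firm}
\|\prox_g(w)-\prox_g(w')\|^2\le\ip{\prox_g(w)-\prox_g(w')}{w-w'}.
\end{equation}
The KKT operator of \eqref{problem}, its resolvent and the KKT residual are
\[
M(z)=(\partial f(x)+A^\top y)\times(\partial g(y)-Ax),\qquad J=(I+M)^{-1},\qquad r(z)=\dist(0,M(z)).
\]
We use the following standard facts \cite{BC}. The operator $M$ is maximally monotone, so its graph is closed and $\overline{\ran M}$ is convex. The set $Z^\star=M^{-1}(0)$ of saddle points is closed and convex. The map $J$ is firmly nonexpansive, and iterating it is the exact proximal point method. Since $\ran(I-J)=\ran M$, the classical theorem on displacements of averaged maps takes the following form.

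\begin{lemma}[\cite{BBR,Pazy}]\label{pazy}
Let $p^\star$ be the element of least norm in $\overline{\ran M}$. Then $J^{k-1}z-J^kz\to p^\star$ for every $z$.
\end{lemma}

\section{Algorithm and Stability Properties}\label{sec3}
In this section we normalize the algorithm and state the main theorem. We then compare SPIDA with the proximal point method and deduce the upper bound.

\subsection{The stability modulus}
Consider SPIDA with kernels $\frac12\ip{x}{Gx}$ and $\frac12\ip{y}{Hy}$, where $G,H\succ0$. These are the kernels of Types I and II in \cite{HWY}. Use $(\mu G)^{1/2}x$ and $(\gamma H)^{1/2}y$ as new variables. Then $A$ is replaced by $(\gamma H)^{-1/2}A(\mu G)^{-1/2}$, and the method becomes $z^k=Tz^{k-1}$, where
\begin{equation}\label{spida}
\tilde y^{k}=\prox_g(y^{k-1}+Ax^{k-1}),\quad
x^{k}=\prox_f(x^{k-1}-A^\top\tilde y^{k}),\quad
y^{k}=\prox_g(y^{k-1}+Ax^{k}).
\end{equation}
The step size condition of \cite{HWY} implies $\|A\|<1$ in these variables. \emph{From now on we study \eqref{spida} with $\|A\|\le a\le1$.} A sequence satisfying \eqref{spida} is called a run for $(f,g,A)$.

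\begin{definition}
The stability modulus $\omega(a,\delta)$ is the supremum of $\|\hat z^k-T^kz^0\|$ over all $k$, all problems \eqref{problem} of any dimension with $\|A\|\le a$, all $z^0$ with $\dist(z^0,Z^\star)\le1$, and all sequences $\{\hat z^j\}$ such that
\begin{equation}\label{errors}
\|\hat z^0-z^0\|+\sum_{j\ge1}\|\hat z^j-T\hat z^{j-1}\|\le\delta .
\end{equation}
\end{definition}

Condition \eqref{errors} covers both a perturbed starting point and inexactly solved subproblems. By scaling, the modulus for initial distance $R$ is $R\,\omega(a,\delta/R)$.

\begin{theorem}\label{main}
There are absolute constants $C_1,C_2>0$ such that, for all $a,\delta\in(0,1]$,
\[
C_1\left(\delta+\frac{a}{\sqrt{1+a\log(1/\delta)}}\right)\le\omega(a,\delta)\le
C_2\left(\delta+\frac{a}{\sqrt{1+a\log(1/\delta)}}\right).
\]
\end{theorem}

\begin{remark}
For $a<1$, PDHG is nonexpansive in a metric with eigenvalues in $[1-a,1+a]$ \cite{HY}, so its modulus is at most $\delta\sqrt{(1+a)/(1-a)}$. To reproduce every run within a small tolerance $\epsilon$, PDHG thus needs $\log(1/\delta)=O(\log(1/\epsilon))$ digits of accuracy. SPIDA needs $\Theta(a/\epsilon^2)$ digits. This loss concerns the trajectory and the choice among solutions. It does not affect convergence.
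\end{remark}

We begin with the growth that a single step allows.

\begin{lemma}\label{lip}
The map $T$ is $e^{a}$-Lipschitz.
\end{lemma}
\begin{proof}
By \eqref{firm} and $\|A\|\le1$, the map $x\mapsto x-A^\top\prox_g(y+Ax)$ is nonexpansive for each $y$. Hence the distances $s_k$ and $t_k$ between the $x$- and $y$-blocks of two runs satisfy $s_k\le s_{k-1}+at_{k-1}$ and $t_k\le t_{k-1}+as_k$. Each of these two shears has norm $a/2+\sqrt{1+a^2/4}\le e^{a/2}$.
\end{proof}

\subsection{Tracking the proximal point method}
We do not assume $Z^\star\neq\emptyset$ in this subsection unless we say so. For $k\ge1$ put
\[
d^k=x^k-x^{k-1},\qquad u^k=\tilde y^k-y^{k-1},\qquad v^k=y^k-\tilde y^k,\qquad c_k=\ip{Ad^k}{v^k}.
\]
The optimality conditions of \eqref{spida} give
\begin{equation}\label{pk}
p^k:=(A^\top v^k-d^k,\,-u^k-v^k)=(A^\top v^k,0)-(z^k-z^{k-1})\in M(z^k).
\end{equation}
Applying \eqref{firm} to the two dual steps gives
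\begin{equation}\label{ck}
\|v^k\|^2\le c_k\le a^2\|d^k\|^2 .
\end{equation}
Let $p^0$ be the element of least norm in $M(z^0)$. If $M(z^0)$ is empty, statements involving $p^0$ are omitted. We write $r_k=\|p^k\|$.

\begin{remark}\label{quad}
If $g$ is linear or quadratic, then $\prox_g$ is affine with linear part $0\preceq P\preceq I$, and $v^k=PAd^k$. For $a<1$, \eqref{pk} then says that SPIDA is the proximal point method in the metric $\operatorname{diag}(I-A^\top PA,\,I)$. So every $T^k$ is $(1-a^2)^{-1/2}$-Lipschitz. This parallels the symmetric Gauss--Seidel decomposition of \cite{LST}. The logarithm in Theorem~\ref{main} is caused entirely by non-quadratic $g$.
\end{remark}

The next two lemmas use a cycle of three subgradient inequalities. We borrow this device from last-iterate analyses of the extragradient method \cite{COZ,ULG}. For monotone residuals of PDHG, see \cite{LY}.

\begin{lemma}\label{basic}
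For every $k\ge1$ and every pair $\bar z=(\bar x,\bar y)$, $\bar p\in M(\bar z)$,
\begin{align}
\ip{p^k-\bar p}{z^k-\bar z}&\ge\ip{A(x^{k-1}-\bar x)+v^k+p^k_y-\bar p_y}{v^k},\label{cycle}\\
\|z^k-\bar z\|^2&\le\|z^{k-1}-\bar z-\bar p\|^2-\|(d^k,u^k)+\bar p\|^2-\|v^k\|^2+2c_k.\label{onestep}
\end{align}
\end{lemma}
\begin{proof}
We have $\tilde q:=Ax^{k-1}-u^k\in\partial g(\tilde y^k)$, $q:=Ax^k+p^k_y\in\partial g(y^k)$ and $\bar q:=A\bar x+\bar p_y\in\partial g(\bar y)$. Adding
\[
g(\bar y)\ge g(y^k)+\ip{q}{\bar y-y^k},\quad
g(y^k)\ge g(\tilde y^k)+\ip{\tilde q}{v^k},\quad
g(\tilde y^k)\ge g(\bar y)+\ip{\bar q}{\tilde y^k-\bar y}
\]
gives $\ip{q-\bar q}{y^k-\bar y}\ge\ip{\tilde q-\bar q}{v^k}$. Since $\partial f$ is monotone and the linear part of $M$ is skew, the left side of \eqref{cycle} is at least $\ip{q-\bar q}{y^k-\bar y}$. As $-u^k=v^k+p^k_y$, this proves \eqref{cycle}.

Next let $w=z^k-z^{k-1}+\bar p=(A^\top v^k,0)-(p^k-\bar p)$. By \eqref{cycle},
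\begin{align*}
\|z^{k-1}-\bar z-\bar p\|^2-\|z^k-\bar z\|^2
&=\|w\|^2+2\ip{p^k-\bar p}{z^k-\bar z}-2\ip{A(x^k-\bar x)}{v^k}\\
&\ge\|w\|^2-2c_k-2\ip{u^k+\bar p_y}{v^k}.
\end{align*}
Expanding $w=(d^k,u^k)+\bar p+(0,v^k)$ yields \eqref{onestep}.
\end{proof}

Two cases of \eqref{onestep} will be used repeatedly. Taking $\bar z=Jw$ and $\bar p=w-Jw$ gives
\begin{equation}\label{compare}
\|z^k-Jw\|^2\le\|z^{k-1}-w\|^2+2c_k\qquad\text{for all }w.
\end{equation}
For the second case, take $\bar z=z^\star\in Z^\star$ and $\bar p=0$. The quantity $\|d^k\|^2+\|v^k\|^2-2c_k$ dominates both $\|d^k-A^\top v^k\|^2$ and $(1-a^2)\|d^k\|^2$. We thus recover the Fej\'er monotonicity of \cite{HWY} in the form
\begin{equation}\label{fejer}
\|z^k-z^\star\|^2\le\|z^{k-1}-z^\star\|^2-\|u^k\|^2-\max\{\|p^k_x\|^2,\,(1-a^2)\|d^k\|^2\}.
\end{equation}

Now set $Sv=(A^\top v,-v)$ and
\begin{equation}\label{eps}
\varepsilon^k:=p^k-p^{k-1}-Sv^k=-p^{k-1}-(d^k,u^k).
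\end{equation}

\begin{lemma}\label{mono}
For $k\ge1$ we have $r_k^2+\|\varepsilon^k\|^2\le r_{k-1}^2$ and $\|v^k\|^2\le c_k\le4r_{k-1}^2$.
\end{lemma}
\begin{proof}
Take $(\bar z,\bar p)=(z^{k-1},p^{k-1})$ in \eqref{cycle} and use \eqref{pk}. With $D=p^k-p^{k-1}$ we get $\ip{D}{p^k}\le\ip{D}{Sv^k}-\|v^k\|^2$. Therefore
\[
r_k^2-r_{k-1}^2=2\ip{D}{p^k}-\|D\|^2\le-\|D-Sv^k\|^2+\|Sv^k\|^2-2\|v^k\|^2\le-\|\varepsilon^k\|^2 .
\]
It follows from \eqref{eps} that $\|d^k\|\le2r_{k-1}$, and \eqref{ck} gives the second claim.
\end{proof}

By \eqref{compare}, $c_k$ measures the failure of nonexpansiveness at step $k$. The bound $c_k\le4r_{k-1}^2$ is too weak for us, because the residual may stay almost constant for a very long time. The central estimate of this paper bounds $c_k$ by the \emph{decrease} of the residual, up to a telescoping term. It is obtained by closing the cycle \eqref{cycle} two iterations back.

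\begin{lemma}\label{key}
Let $\Psi_k=16(r_{k-1}^2+r_k^2)-\frac32\|v^k\|^2$. Then $0\le\Psi_k\le32r_{k-1}^2$ for $k\ge1$, and
\[
c_k\le\Psi_{k-1}-\Psi_k\qquad\text{for }k\ge2.
\]
\end{lemma}
\begin{proof}
The bounds on $\Psi_k$ follow from Lemma~\ref{mono}. Write $V=v^k$, $W=v^{k-1}$, $\varepsilon=\varepsilon^k$, $\varepsilon'=\varepsilon^{k-1}$ and $\Lambda=r_{k-2}^2-r_k^2$. Then $\|\varepsilon\|^2+\|\varepsilon'\|^2\le\Lambda$. From \eqref{pk} and \eqref{eps},
\begin{align*}
D:=p^k-p^{k-2}&=\varepsilon+\varepsilon'+S(V+W),\\
z^k-z^{k-2}&=-(p^k+p^{k-2})+(A^\top V,W)-\varepsilon',\\
d^k&=d^{k-1}-A^\top W-\varepsilon_x .
\end{align*}
By the second identity, \eqref{cycle} with $(\bar z,\bar p)=(z^{k-2},p^{k-2})$ reads
\[
\ip{Ad^{k-1}}{V}\le\Lambda-\|V\|^2+\ip{D}{(A^\top V,W-V)-\varepsilon'}.
\]
By the third, $c_k=\ip{Ad^{k-1}}{V}-\ip{A^\top W+\varepsilon_x}{A^\top V}$. We insert the first identity and use
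\[
\ip{S(V+W)}{(A^\top V,W-V)}=\|A^\top V\|^2+\ip{A^\top W}{A^\top V}+\|V\|^2-\|W\|^2 .
\]
The result is
\[
c_k\le\Lambda+\|A^\top V\|^2-\|W\|^2+\ip{\varepsilon_y}{W-V}+\ip{\varepsilon'}{(-A^\top W,2W)}-\ip{\varepsilon+\varepsilon'}{\varepsilon'}.
\]
By Young's inequality, the last three terms are at most
\[
\tfrac14\|V\|^2+\tfrac1{16}\|W\|^2+5\|\varepsilon\|^2,\qquad
\tfrac3{16}\|W\|^2+\tfrac{20}3\|\varepsilon'\|^2,\qquad \tfrac14\|\varepsilon\|^2,
\]
respectively. Hence $c_k\le8\Lambda+\frac54\|V\|^2-\frac34\|W\|^2$. Finally, \eqref{ck} gives
\[
c_k\le2c_k-\|V\|^2\le16\Lambda+\tfrac32(\|V\|^2-\|W\|^2)=\Psi_{k-1}-\Psi_k.\qedhere
\]
\end{proof}

\begin{theorem}\label{track}
For every $z$ with $M(z)\ne\emptyset$ and every $k\ge0$,
\[
\|T^kz-J^kz\|\le9\,r(z).
\]
In particular, $\|T^kz-T^kz'\|\le\|z-z'\|+9r(z)+9r(z')$ for any two such points.
\end{theorem}
\begin{proof}
For the run from $z$, Lemmas~\ref{mono} and \ref{key} give $\sum_{k\ge1}c_k\le c_1+\Psi_1\le36\,r(z)^2$. Iterating \eqref{compare} gives $\|T^kz-J^kz\|^2\le72\,r(z)^2$. The second claim follows because $J$ is nonexpansive.
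\end{proof}

\begin{theorem}\label{last}
Suppose that $Z^\star\neq\emptyset$ and let $R=\dist(z^0,Z^\star)$. Then $\{r_k\}_{k\ge1}$ is nonincreasing,
\[
r(z^k)^2\le r_k^2\le12R^2/k\qquad(k\ge1),
\]
and $z^k$ converges to a saddle point, which we denote by $T^\infty z^0$.
\end{theorem}
\begin{proof}
By \eqref{fejer}, $\sum_{k\ge1}(\|u^k\|^2+\|p^k_x\|^2)\le R^2$ and $\|y^1-y^0\|\le2R$. Thus $r_1^2\le5R^2$. By \eqref{eps}, $p^k_y=-u^{k+1}-\varepsilon^{k+1}_y$, so Lemma~\ref{mono} gives
\[
\sum_{k\ge1}r_k^2\le2R^2+2\sum_{k\ge2}\|\varepsilon^k\|^2\le2R^2+2r_1^2\le12R^2 .
\]
The rate follows because $r_k$ is nonincreasing. Since $p^k\to0$, every cluster point of the bounded sequence $\{z^k\}$ lies in $Z^\star$. By \eqref{fejer}, the whole sequence converges.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{main}}
Let $z^k=T^kz^0$, choose $z^\star\in Z^\star$ with $\|z^0-z^\star\|\le1$, and let $\{\hat z^k\}$ satisfy \eqref{errors}. Put $\ell=\log(1/\delta)$. We use the following observation twice. Suppose that $E(z,w)$ is $L$-Lipschitz in $z$ and that $E(Tz,Jw)\le E(z,w)$ for all $z,w$. Then \eqref{errors} and induction give
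\begin{equation}\label{robust}
E(\hat z^{K+j},J^jw)\le E(\hat z^K,w)+L\delta\qquad(K,j\ge0).
\end{equation}

\emph{Case 1: $a\ell<1$.} It suffices to prove a bound $O(\delta+a)$. If $a\ge1/2$, then \eqref{fejer} gives $\|\hat z^k-z^k\|\le2+\delta\le4a+\delta$. If $a<1/2$, let
\[
E(z,w)=\big(\|z-w\|^2+3a^2\|z-z^\star\|^2\big)^{1/2}.
\]
This function is $2$-Lipschitz in $z$. Since $2a^2\le3a^2(1-a^2)$, inequalities \eqref{ck}, \eqref{compare} and \eqref{fejer} show that $E(Tz,Jw)\le E(z,w)$. By \eqref{robust}, both $z^k$ and $\hat z^k$ lie within $\sqrt3\,a+4\delta$ of $J^kz^0$.

\emph{Case 2: $a\ell\ge1$.} It suffices to prove a bound $O(\sqrt{a/\ell})$. Let $\Psi(z)$ be the value of $\Psi_2$ for the run started at $z$, which is defined for every $z$. Put
\[
E(z,w)=\big(\|T^2z-w\|^2+2\Psi(z)\big)^{1/2}.
\]
Inequality \eqref{compare} and Lemma~\ref{key}, both with $k=3$, give $E(Tz,Jw)\le E(z,w)$.

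To see that $E$ is Lipschitz, write $\Psi(z)=s^2-t^2$ with $s=4\|(p^1,p^2)\|$ and $t=\sqrt{3/2}\,\|v^2\|$. By \eqref{spida} and \eqref{pk}, $s$ and $t$ are Lipschitz functions of $z$ with absolute constants. By Lemma~\ref{mono}, $(s,t)$ lies in the convex cone $0\le t\le\sqrt{3/8}\,s$, on which $\sqrt{s^2-t^2}$ is Lipschitz. So $E$ is $L$-Lipschitz in $z$ for an absolute constant $L$.

Fix $K\ge0$ and let $w=z^{K+2}$. Lemma~\ref{key} and Theorem~\ref{last} give $E(z^K,w)\le8r_{K+1}\le28/\sqrt{K+1}$. Lemma~\ref{lip} gives $\|\hat z^k-z^k\|\le e^{ak}\delta$ for all $k$. By \eqref{robust}, both $z^{K+j+2}$ and $T^2\hat z^{K+j}$ lie within
\[
28/\sqrt{K+1}+L(e^{aK}+1)\delta
\]
of $J^jw$. Moreover, $\|\hat z^{K+j+2}-T^2\hat z^{K+j}\|\le e\delta$. Using $e^{ak}\delta$ for $k\le K+1$, we obtain an absolute constant $C$ such that
\[
\sup_k\|\hat z^k-z^k\|\le C\big(e^{aK}\delta+(K+1)^{-1/2}\big).
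\]
For $K=\lfloor\ell/(2a)\rfloor$ the right side is at most $C(e^{-\ell/2}+\sqrt{2a/\ell})$. Since $e^{-\ell/2}\le1/\ell\le\sqrt{a/\ell}$, the upper bound follows. \qed

\section{Worst-Case Examples}\label{sec4}
Our examples have $f=0$ and consist of two blocks. The first is an \emph{amplifier}: a growing sequence that would be a run if $g$ could change at every dual step. The second is a \emph{clock}: a true run whose dual points are well separated. A single convex function can then read the time from the clock and act on the amplifier accordingly. The idea of realizing a time-varying instability with one convex function appears in \cite{AK}. Here the clock must also take $N$ steps of length about $N^{-1/2}$ inside the unit ball, so we use a slow spiral.

\subsection{Amplifier and clock}
Define $A_1:\R\to\R^2$ by $A_1\xi=(a\xi,0)$.

\begin{lemma}\label{amp}
Let $N\ge16/a^2$ be an integer, and let $\Xi>0$ and $0<\xi_0\le\Xi/4$. There are $\xi_k\in\R$ and $\eta_k,\tilde\eta_k\in\R^2$ such that, with
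\[
\tilde q_k=\eta_{k-1}+A_1\xi_{k-1}-\tilde\eta_k,\qquad q_k=\eta_{k-1}+A_1\xi_k-\eta_k\qquad(k\ge1),
\]
the following statements hold.
\begin{itemize}
\item[\rm(i)] $\xi_k=\xi_{k-1}-A_1^\top\tilde\eta_k$, $\ \|(\xi_0,\eta_0)\|\le\frac32\xi_0$, and $\xi_N\ge\min\{e^{aN/20}\xi_0,\ \Xi/49\}$.
\item[\rm(ii)] For $k>N$, $\xi_k=\xi_N$, $\ \eta_k=\tilde\eta_k=(0,\xi_N)$, and $q_k=\tilde q_k=(a\xi_N,0)$.
\item[\rm(iii)] $\ip{q_k}{\eta_k}\ge0$ and $\ip{\tilde q_k}{\tilde\eta_k}\ge0$ for all $k\ge1$.
\item[\rm(iv)] If $q\in\{q_j,\tilde q_j\}$ and $\eta\in\{\eta_k,\tilde\eta_k\}$ with $j,k\ge1$, then $\|q\|,\|\eta\|\le2\Xi$ and $|\ip{q}{\eta}|\le6\Xi^2/N$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $F(\xi)=\min\{a\xi/8,\sqrt{\Xi\xi}/N\}$ is increasing and $(a/8)$-Lipschitz on $\R_+$. Let $\xi_k=\xi_{k-1}+\Delta_k$, where $\Delta_k=F(\xi_{k-1})$ for $1\le k<N$ and $\Delta_k=0$ for $k\ge N$. Put $\Delta_0=\Delta_1$ and
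\[
t_k=2\Delta_k+\frac{6\Delta_k^2}{a^2\xi_{k-1}},\qquad
\eta_k=\Big(\frac{2\Delta_k}a,\ \xi_k\Big),\qquad
\tilde\eta_k=\Big(-\frac{\Delta_k}a,\ \xi_{k-1}-t_k\Big).
\]
Then
\[
q_k=\Big(a\xi_k-\frac{2(\Delta_k-\Delta_{k-1})}a,\ -\Delta_k\Big),\qquad
\tilde q_k=\Big(a\xi_{k-1}+\frac{2\Delta_{k-1}+\Delta_k}a,\ t_k\Big).
\]
Statement (ii) and the first two claims of (i) follow directly. Since $\Delta_k\le\xi_{k-1}/8$,
\begin{equation}\label{sqrt}
\frac{\Delta_k}{3\sqrt{\xi_{k-1}}}\le\sqrt{\xi_k}-\sqrt{\xi_{k-1}}\le\frac{\Delta_k}{2\sqrt{\xi_{k-1}}}\le\frac{\sqrt\Xi}{2N}.
\end{equation}
One of the two terms in $F$ attains the minimum in at least $(N-1)/2\ge15N/32$ steps. If it is the first, then $\xi_N\ge(1+a/8)^{15N/32}\xi_0\ge e^{aN/20}\xi_0$. If it is the second, then \eqref{sqrt} gives $\sqrt{\xi_N}\ge\frac5{32}\sqrt\Xi\ge\frac17\sqrt\Xi$. This proves (i).

Both products in (iii) vanish for $k\ge N$. For $1\le k<N$ we have $0\le\Delta_k-\Delta_{k-1}\le a^2\xi_k/64$ and $t_k\le\xi_{k-1}/2$. Hence
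\begin{align*}
\ip{q_k}{\eta_k}&=\Delta_k\big(\xi_k-4(\Delta_k-\Delta_{k-1})/a^2\big)\ge0,\\
\ip{\tilde q_k}{\tilde\eta_k}&\ge\tfrac12t_k\xi_{k-1}-\Delta_k\xi_{k-1}-3\Delta_k^2/a^2=0 .
\end{align*}

Finally, \eqref{sqrt} gives $\xi_k\le\Xi$. So $\Delta_k\le\Xi/N$ and $t_k\le2\Xi/N+6\Xi/(aN)^2\le3\Xi/N$. The two components of $\eta$ are therefore bounded in absolute value by $2\Xi/(aN)$ and $\Xi$, and those of $q$ by $\frac{19}{16}a\Xi$ and $3\Xi/N$. This gives (iv).
\end{proof}

To join the blocks we use the classical interpolation of subgradients by a supremum of affine functions \cite{Roc,THG}.

\begin{lemma}\label{glue}
Let $g_0$ be convex and differentiable, and let the family $\{(Y_i,\eta_i,q_i)\}_{i\in I}$ satisfy
\begin{equation}\label{margin}
\ip{q_i}{\eta_i}\ge0\ \text{ for all }i,\qquad |\ip{q_j}{\eta_i}|\le\B_{g_0}(Y_i,Y_j)\ \text{ for all }i\ne j.
\end{equation}
Then
\[
g(Y,\eta)=\sup_{j\in I}\big\{g_0(Y_j)+\ip{\nabla g_0(Y_j)}{Y-Y_j}+|\ip{q_j}{\eta}|-\ip{q_j}{\eta_j}\big\}
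\]
is proper, closed and convex, and $(\nabla g_0(Y_i),\pm q_i)\in\partial g(Y_i,\pm\eta_i)$ for all $i$.
\end{lemma}
\begin{proof}
At $(Y_i,\pm\eta_i)$ the $j$-th term equals $g_0(Y_i)-\B_{g_0}(Y_i,Y_j)+|\ip{q_j}{\eta_i}|-\ip{q_j}{\eta_j}$, which is at most $g_0(Y_i)$. This value is attained by the affine piece of the $i$-th term with slope $(\nabla g_0(Y_i),\pm q_i)$.
\end{proof}

We apply the lemma as follows. Let $(X_k,\tilde Y_k,Y_k)$ be a run for $(0,g_0,A_0)$. We call $\tilde Y_k$ and $Y_k$, $k\ge1$, its dual points of index $k$. Suppose that the family contains the triples
\begin{equation}\label{triples}
(\tilde Y_k,\tilde\eta_k,\tilde q_k),\quad(Y_k,\eta_k,q_k)\qquad(1\le k\le N').
\end{equation}
The subgradients supplied by Lemma~\ref{glue} are exactly those that the dual steps in \eqref{spida} require. Together with Lemma~\ref{amp}(i), this shows that the two sequences
\begin{equation}\label{tworuns}
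z_\pm^k=\big((X_k,\pm\xi_k),\,(Y_k,\pm\eta_k)\big)
\end{equation}
are runs for $(0,g,A_0\oplus A_1)$ up to step $N'$, with intermediate points $(\tilde Y_k,\pm\tilde\eta_k)$.

\begin{lemma}\label{clock}
For each integer $N\ge16$ there are a map $A_0:\R^2\to\R^4$ with $\|A_0\|\le2/\sqrt N$, a positive definite quadratic form $g_0$, and a run for $(0,g_0,A_0)$ with the following properties. It converges to $0$, it satisfies $\|(X_0,Y_0)\|^2\le\frac12$, and
\[
\B_{g_0}(Y,Y')\ge\frac1{4000N^2}
\]
for any two different members $Y,Y'$ of the list $\tilde Y_1,Y_1,\tilde Y_2,Y_2,\dots$ of which at least one has index at most $N$.
\end{lemma}
\begin{proof}
Identify $\R^2$ with $\C$. Let $h=N^{-1/2}\le\frac14$ and
\[
\sigma=-h^2+\mathrm ih,\qquad\lambda=(1-\sigma)^{-1},\qquad\alpha_1=1+2h^2,\qquad\alpha_2=h^2 .
\]
Define $\beta_j,a_j>0$ for $j=1,2$ by
\begin{equation}\label{beta}
\beta_1=h^2\beta_2,\qquad a_j^2=\beta_j|\alpha_j+\sigma|^2,\qquad\sum_j\Big(\beta_j+\frac{a_j^2}{1+\alpha_j}\Big)=1 .
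\end{equation}
Since $|\alpha_1+\sigma|^2\le\frac65$ and $|\alpha_2+\sigma|^2=h^2$, we have $1\le1/\beta_2\le1+3h^2\le\frac54$ and $a_1^2+a_2^2\le4h^2$. Set $A_0X=(a_1X,a_2X)$ and $g_0(Y)=\frac12\sum_j\alpha_j|Y^{(j)}|^2$, and let
\[
X_k=\frac{\lambda^k}2,\qquad Y_k^{(j)}=\frac{a_jX_k}{\alpha_j+\sigma},\qquad
\tilde Y_k^{(j)}=Y_k^{(j)}-\frac{a_j\sigma X_k}{1+\alpha_j}.
\]
The two dual equations in \eqref{spida} follow from $X_k-X_{k-1}=\sigma X_k$. The primal equation holds because, by \eqref{beta},
\[
\frac{X_k-X_{k-1}+A_0^\top\tilde Y_k}{X_k}
=\sigma\Big(1-\sum_j\frac{a_j^2}{1+\alpha_j}\Big)+\sum_j\beta_j(\alpha_j+\bar\sigma)
=\sum_j\beta_j(\alpha_j-2h^2)=0 .
\]
The run tends to $0$ because $|\lambda|<1$, and $\|(X_0,Y_0)\|^2=(1+\beta_1+\beta_2)/4\le\frac12$.

Let $\Pi$ multiply the $j$-th complex coordinate by $(\alpha_j+\sigma)/a_j$. Since $\alpha_j\beta_j\ge\frac45h^2$,
\[
\B_{g_0}(Y,Y')=g_0(Y-Y')\ge\tfrac25h^2\|\Pi Y-\Pi Y'\|^2 .
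\]
It remains to show that $\|\Pi Y-\Pi Y'\|\ge h/40$. We have $\Pi Y_k=(X_k,X_k)$ and $\Pi\tilde Y_k=(\rho_1X_k,\rho_2X_k)$, where
\[
\rho_1=1-\sigma\Big(\frac12+\frac{\mathrm ih}{2(1+h^2)}\Big),\qquad\rho_2=1-\sigma\frac{\mathrm ih}{1+h^2}.
\]
Thus $|\rho_j-1|\le\frac14$ and $|\rho_1-\rho_2|\ge h/2$. Also $|\lambda|^{-2}=1+3h^2+h^4\le e^{3h^2}$, so $|X_k|\ge\frac1{10}$ for $k\le N$.

Consider first a pair $Y_l,\tilde Y_k$. The functionals $(1,-1)$ and $(\rho_2,-\rho_1)$ have norm at most $2$. Applying them gives
\[
\|\Pi Y_l-\Pi\tilde Y_k\|\ge\tfrac12|\rho_1-\rho_2|\max\{|X_k|,|X_l|\}\ge h/40 .
\]
For two points of the same kind, it suffices to check that $|1-\lambda^l|\ge h/2$ for all $l\ge1$. The argument $\varphi$ of $\lambda$ lies in $(0,h]$, and $\sin\varphi=h|\lambda|\ge h/2$. If $l\le1/h$, then $|1-\lambda^l|\ge\sin(l\varphi)\ge\sin\varphi$. If $l>1/h$, then $|\lambda|^{-l}\ge1+lh^2\ge1+h$, so $1-|\lambda|^l\ge h/2$.
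\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{main}}
The problem with $f=g=0$ and $A=0$ shows that $\omega(a,\delta)\ge\delta$. The following result therefore completes the proof of Theorem~\ref{main}.

\begin{theorem}\label{lower}
Let $a,\delta\in(0,1]$. There is a problem \eqref{problem} with $n=3$, $m=6$, $f=0$, $\|A\|=a$ and $g$ a maximum of finitely many affine functions, and there are points $z_\pm^0$ within distance one of $Z^\star$, such that
\[
\|z_+^0-z_-^0\|\le\delta\qquad\text{and}\qquad
\|T^\infty z_+^0-T^\infty z_-^0\|\ge\frac{10^{-5}\,a}{\sqrt{1+a\log(1/\delta)}} .
\]
\end{theorem}
\begin{proof}
Let $\ell=\log(1/\delta)$. Apply Lemmas~\ref{amp} and \ref{clock} with
\[
N=\Big\lceil\frac{16}{a^2}+\frac{20\ell}a\Big\rceil\le\frac{20(1+a\ell)}{a^2},\qquad
\Xi=\frac1{160\sqrt N},\qquad\xi_0=\min\Big\{\frac\delta3,\frac\Xi4\Big\}.
\]
Since $e^{aN/20}\ge1/\delta$, we get $\xi_N\ge\Xi/49\ge10^{-5}a/\sqrt{1+a\ell}$.

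Choose $N'>N$ with $\|(X_{N'},Y_{N'})\|\le\xi_N/2$. Take the triples \eqref{triples} together with the limit triple $(0,(0,\xi_N),(a\xi_N,0))$, to which we give the index $\infty$. The first condition in \eqref{margin} follows from Lemma~\ref{amp}(iii). If two triples both have index greater than $N$, their cross products vanish by Lemma~\ref{amp}(ii). Otherwise the cross products are at most $6\Xi^2/N\le1/(4000N^2)$ in absolute value, and Lemma~\ref{clock} applies; its bound extends to the index $\infty$ by continuity. So \eqref{margin} holds, and \eqref{tworuns} defines two runs up to step $N'$. Here $A=A_0\oplus A_1$ has norm $a$.

The subgradients at the limit triple show that
\[
z_\pm^\star=\pm\big((0,\xi_N),\,(0,(0,\xi_N))\big)
\]
are saddle points. So is their midpoint $0$. We have $\|z_\pm^0\|^2\le\frac12+\frac94\xi_0^2\le1$ and $\|z_+^0-z_-^0\|\le3\xi_0\le\delta$. Finally, $\|z_\pm^{N'}-z_\pm^\star\|\le\xi_N/2$, and by \eqref{fejer} the limits satisfy the same bound. Their distance is therefore at least $(2\sqrt2-1)\xi_N\ge\xi_N$.
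\end{proof}

\subsection{A single problem without H\"older stability}
The function $g$ in Theorem~\ref{lower} depends on $\delta$. A logarithmic loss, with a weaker exponent, also occurs on one fixed problem.

\begin{theorem}\label{single}
For each $a\in(0,1]$ there is a problem \eqref{problem} with $n=3$, $m=4$, $f=0$, $\|A\|=a$ and $Z^\star\ne\emptyset$ that has the following property. There are a constant $\kappa>0$ and points $z_{N,+}\neq z_{N,-}$, tending to a common point as $N\to\infty$, such that
\[
\|T^\infty z_{N,+}-T^\infty z_{N,-}\|\ge\kappa\Big(\log\frac1{\|z_{N,+}-z_{N,-}\|}\Big)^{-16}.
\]
In particular, $T^\infty$ is not locally H\"older continuous for any positive exponent.
\end{theorem}
\begin{proof}
On $\C$, let $A_0=aI$ and $g_0(Y)=\frac23|Y|^{3/2}-\frac12|Y|^2$ for $|Y|\le\frac1{16}$. Extend $g_0$ to a differentiable convex function that is affine in $|Y|$ outside this disc. On the disc, $g_0$ is $1$-strongly convex. Moreover, $\prox_{g_0}(w)=|w|w$ for $|w|\le\frac14$.

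Starting from $X_0=Y_0=\frac1{16}$, define
\[
\tilde Y_k=(Y_{k-1}+aX_{k-1})^2,\qquad X_k=X_{k-1}-a\tilde Y_k,\qquad Y_k=(Y_{k-1}+aX_k)^2 .
\]
By induction, $0<Y_k\le X_k\le\frac1{16}$ and $X_{k-1}-4X_{k-1}^2\le X_k<X_{k-1}$. So this is a run for $(0,g_0,A_0)$. Also $1/X_k\le1/X_{k-1}+6$, which gives $aX_k\ge b_k:=a/(16+6k)$. Since $Y_0>\tilde Y_1$, factoring the differences of squares gives, again by induction,
\[
Y_k\ge b_k^2,\qquad\tilde Y_k-Y_k\ge a^2\tilde Y_kb_k\ge b_k^5,\qquad Y_k-\tilde Y_{k+1}\ge(Y_{k-1}-Y_k)b_k\ge b_k^6 .
\]

For each integer $N\ge16/a^2$, let the $N$-th clock be this run multiplied by $e^{\mathrm i/N}$. It is again a run, because $g_0$ is radial. The sine of the angle between its ray and the ray of any other clock is at least $1/(2N^2)$. Hence each of its dual points of index at most $N$ is at distance at least $\tau_N:=b_N^6/(2N^2)$ from every other dual point of every clock.

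Attach to the $N$-th clock the amplifier with parameters $N$, $\Xi_N=\tau_N^2/8\le1$ and $\xi_0=e^{-aN/20}\Xi_N/4$. Take the triples \eqref{triples} for all $k$ and all $N$. Suppose that one of two triples belongs to the $N$-th clock and has index at most $N$. By Lemma~\ref{amp}(iv), their cross products are at most $4\Xi_N=\tau_N^2/2$ in absolute value, and by strong convexity their Bregman distances are at least $\tau_N^2/2$. All other cross products vanish by Lemma~\ref{amp}(ii). Thus \eqref{margin} holds, and one function $g$ makes \eqref{tworuns} a pair of infinite runs for every $N$.

These runs converge, because $X_k$ and $Y_k$ decrease. Their limits are fixed points of $T$, so they are saddle points by \eqref{pk} and \eqref{ck}. The starting points $z_{N,\pm}$ tend to a common point and differ by at most $3\xi_0\le e^{-aN/20}$. The limits differ by at least $\Xi_N/49$, which is at least a positive constant times $N^{-16}$.
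\end{proof}

\begin{remark}
Sublinear convergence is necessary for Theorem~\ref{single}. Suppose that $\dist(T^kz,Z^\star)\le C\rho^k$ on some set of starting points, with $\rho\in(0,1)$, as \cite{HWY} derives from an error bound. Then \eqref{fejer} and Lemma~\ref{lip} give $\|T^\infty z-T^\infty z'\|\le e^{ak}\|z-z'\|+4C\rho^k$ for all $k$. So $T^\infty$ is H\"older continuous there, with exponent $\log(1/\rho)/(a+\log(1/\rho))$.
\end{remark}

\section{Applications to Linearly Constrained Convex Minimization}\label{sec5}
For equality constraints, \cite{HWY} identifies SPIDA with the linearized augmented Lagrangian method, and Remark~\ref{quad} gives Lipschitz stability. We now consider
\begin{equation}\label{ineq}
\min_x\ \{f(x)\mid Ax\le b\}.
\end{equation}
Here $g(y)=\ip by$ on $\R^m_+$ and $g=+\infty$ elsewhere, so \eqref{spida} becomes
\begin{equation}\label{lalm}
x^k=\prox_f\big(x^{k-1}-A^\top[y^{k-1}+Ax^{k-1}-b]_+\big),\qquad y^k=[y^{k-1}+Ax^k-b]_+ .
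\end{equation}
This is the linearized augmented Lagrangian method for \eqref{ineq}; compare \cite{Xu}.

\subsection{One inequality constraint: exponential sensitivity}
\begin{theorem}\label{oneineq}
For every integer $L\ge1$ there is a polyhedral $f:\R^2\to\R$ such that the problem $\min\{f(\xi,t)\mid\xi/2\le0\}$ has a saddle point and the Lipschitz constant of $T^{19L}$ is at least $2^L$.
\end{theorem}
\begin{proof}
Define $19$-periodic sequences by
\[
y_0=0,\quad y_k=3^{17-k}\ (1\le k\le17),\quad y_{18}=1,\qquad \xi_0=-4,\quad\xi_k=2(y_k-y_{k-1})\ (1\le k\le18).
\]
For $1\le k\le19$, the number $y_{k-1}+\xi_{k-1}/2$ is positive if $k\in\{2,19\}$ and negative otherwise. The number $y_{k-1}+\xi_k/2$ equals $y_k>0$ if $k\le18$, and it is negative if $k=19$. Let $t_k=2^{-k}$ and $h_k=\xi_{k-1}-\xi_k-\frac12[y_{k-1}+\xi_{k-1}/2]_+$, and put
\[
f(\xi,t)=\max\Big\{0,\ \max_{1\le k\le19L}\big(t_kt-\tfrac12t_k^2+\theta h_k\xi\big)\Big\}.
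\]
The origin is a saddle point. For small $\theta>0$, only the $k$-th piece is active near $(\theta\xi_k,t_k)$. Since $t_{k-1}-t_k=t_k$, the points $((\theta\xi_k,t_k),\theta y_k)$ form a run up to step $19L$. Near this run, $\prox_f$ is a translation at each step and the signs above persist. A small perturbation of $(\xi,y)$ in the direction $(1,0)$ therefore evolves linearly:
\[
(1,0)\ \xrightarrow{\,k=1\,}\ (1,\tfrac12)\ \xrightarrow{\,k=2\,}\ (\tfrac12,\tfrac34)\ \xrightarrow{\,k=3,\dots,18\,}\ (\tfrac12,\tfrac{19}4)\ \xrightarrow{\,k=19\,}\ (-2,0).
\]
Its size doubles in each period.
\end{proof}

The mechanism is visible in steps $3$ to $18$. The first dual step returns zero there, so the primal variable does not see the error that the multiplier accumulates. Step $19$ then passes the whole error to the primal variable.

\subsection{Infeasibility detection}
Infeasibility detection for PDHG rests on nonexpansiveness \cite{ADLL}, which \eqref{lalm} lacks. The comparison with the proximal point method takes its place.

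\begin{theorem}
For every problem \eqref{problem} with $\|A\|\le1$ and every starting point, $z^{k-1}-z^k\to p^\star$, the element of least norm in $\overline{\ran M}$. In particular, suppose that $\dom f$ is compact and \eqref{ineq} is infeasible. Then the differences $y^k-y^{k-1}$ in \eqref{lalm} converge to a vector $w\ge0$ such that $\ip{w}{Ax-b}\ge\|w\|^2>0$ for all $x\in\dom f$.
\end{theorem}
\begin{proof}
Let $\bar p^k=J^{k-1}z^0-J^kz^0\in M(J^kz^0)$. Summing \eqref{onestep} and using Lemma~\ref{key} for $k\ge3$, we get
\[
\sum_{k\ge1}\big(\|(d^k,u^k)+\bar p^k\|^2+\|v^k\|^2\big)\le2\sum_{k\ge1}c_k<\infty .
\]
Hence $z^{k-1}-z^k-\bar p^k\to0$, and Lemma~\ref{pazy} gives the first claim.

In the second situation $\{x^k\}$ is bounded and $y^k\ge0$ for $k\ge1$, so $p^\star=(0,-w)$ with $w\ge0$. Since $y^k-y^{k-1}\ge Ax^k-b$, the equality $w=0$ would make the cluster points of $\{x^k\}$ feasible. Thus $w\ne0$. For $s\in\partial f(x)$, the vector $p=(s,b-Ax)$ lies in $M(x,0)$. By convexity of $\overline{\ran M}$ we have $\ip{p^\star}{p}\ge\|p^\star\|^2$, which is the asserted inequality. It extends to $\dom f$ because $\dom\partial f$ is dense there.
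\end{proof}

\section{Conclusions}\label{sec6}
We determined the stability modulus of SPIDA with quadratic kernels, up to absolute constants, for all $a\le1$. Replacing extrapolation by a second dual step changes the worst-case dependence on perturbations from Lipschitz to logarithmic. The loss goes no further, because the method always stays within a constant multiple of the initial residual of the proximal point trajectory. We did not optimize the constants, and our examples make no claim about typical instances. Two questions remain open: the best exponent of the logarithm for a single finite-dimensional problem, which our results place between $1/2$ and $16$, and the modulus for the entropy kernel.

\begin{thebibliography}{99}
\bibitem{Ahn} K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli and G. I. Shamir, Reproducibility in optimization: theoretical framework and limits, NeurIPS, 2022.
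\bibitem{ADLL} D. Applegate, M. D\'iaz, H. Lu and M. Lubin, Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming, SIAM J. Optim., 34 (2024).
\bibitem{AHU} K. J. Arrow, L. Hurwicz and H. Uzawa, Studies in Linear and Non-Linear Programming, Stanford University Press, 1958.
\bibitem{AK} A. Attia and T. Koren, Algorithmic instabilities of accelerated gradient descent, arXiv:2102.02167.
\bibitem{BBR} J.-B. Baillon, R. E. Bruck and S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math., 4 (1978).
\bibitem{BC} H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
\bibitem{BR} S. Bonettini and V. Ruggiero, An alternating extragradient method for total variation-based image restoration from Poisson data, Inverse Problems, 27 (2011).
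\bibitem{BG} D. Boob and C. Guzm\'an, Optimal algorithms for differentially private stochastic monotone variational inequalities and saddle-point problems, arXiv:2104.02988.
\bibitem{COZ} Y. Cai, A. Oikonomou and W. Zheng, Finite-time last-iterate convergence for learning in multi-player games, NeurIPS, 2022.
\bibitem{CP} A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vis., 40 (2011).
\bibitem{CHZ} P. Chen, J. Huang and X. Zhang, A primal-dual fixed-point algorithm for minimization of the sum of three convex separable functions, arXiv:1512.09235.
\bibitem{HY} B. He and X. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, SIAM J. Imaging Sci., 5 (2012).
\bibitem{HWY} H. He, K. Wang and J. Yu, A symmetric primal-dual algorithmic framework for saddle point problems, arXiv:2212.07587.
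\bibitem{LST} X. Li, D. Sun and K.-C. Toh, A block symmetric Gauss--Seidel decomposition theorem for convex composite quadratic programming and its applications, Math. Program., 175 (2019).
\bibitem{LY} H. Lu and J. Yang, On the infimal sub-differential size of primal-dual hybrid gradient method and beyond, arXiv:2206.12061.
\bibitem{Pazy} A. Pazy, Asymptotic behavior of contractions in Hilbert space, Israel J. Math., 9 (1971).
\bibitem{Roc} R. T. Rockafellar, Characterization of the subdifferentials of convex functions, Pacific J. Math., 17 (1966).
\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program., 161 (2017).
\bibitem{ULG} M. Upadhyaya, P. Latafat and P. Giselsson, A Lyapunov analysis of Korpelevich's extragradient method with fast and flexible extensions, arXiv:2502.00119.
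\bibitem{VSSK} S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren, Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity, arXiv:2606.11431.
\bibitem{Xu} Y. Xu, First-order methods for constrained convex programming based on linearized augmented Lagrangian function, INFORMS J. Optim., 3 (2021).
\bibitem{YH} J. Yu and H. He, A triple-Bregman balanced primal-dual algorithm for saddle point problems, arXiv:2506.07117.
\bibitem{ZYKH} L. Zhang, J. Yang, A. Karbasi and N. He, Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization, arXiv:2310.17759.
\end{thebibliography}

\end{document}
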